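# Equilibrium in Many-Vendor Newsvendor Games with Round-Dependent Spillovers Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far equilibrium learning guarantees for the competitive newsvendor duopoly extend to larger markets. We keep independent uniform demand and perfect substitution, and let unserved customers move to other vendors over several rounds, in shares that may depend on the round. With one round, best responses form a contraction. With two rounds, computing a Nash equilibrium to a fixed constant accuracy is PPAD-complete, even for identical vendors, when there is no shortage penalty or salvage value and the margin is at most five percent. Our main result removes these economic restrictions. For every admissible rational price, cost, penalty, and salvage value, the problem is PPAD-complete for some fixed number of rounds, where a customer may spend a round waiting. Unless PPAD admits randomized polynomial-time algorithms, no learning method finds equilibria of all these markets in polynomial time.

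## 1. Introduction

Stocking decisions are increasingly delegated to learning agents. When customers switch stores after a stockout, these agents play a game, and one would like to know whether they can reach its equilibrium.

Köck et al. (2026) give a positive answer for the duopoly of Parlar (1988). With uniform demand and perfect substitution, they prove strict monotonicity for all admissible economic parameters. The equilibrium is therefore unique, and extragradient methods find it. They note that a larger market needs a rule for distributing unmet demand, and they expect this extension to add little to the learning question.

We show that the rule can decide the answer. A counterexample to monotonicity would not establish this, since it excludes only one proof technique. We instead prove a lower bound that applies to all algorithms. Its source is a simple effect. A vendor that expects more visiting customers raises its stock, but its own customers have first claim on the new units. Many visitors are still turned away, and they induce the next vendor to raise its stock as well. The total response can exceed the change in demand that caused it.

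We obtain three results. All assume independent uniform demand and spillover shares that may depend on the round.

First, a single round of spillovers is tractable for any number of vendors. So is any fixed number of rounds when the shortage penalty is large enough. These are quantitative versions of a known contraction argument, and they serve as our benchmark.

Second, two rounds can already make the problem PPAD-complete at constant accuracy. This happens when there is no penalty and the cost is at least 95% of the price, both measured net of salvage. For these parameters, the boundary between easy and hard lies exactly between one round and two.

Third, no choice of economic parameters prevents hardness. For every rational choice of common parameters covered by the duopoly theorem, the problem is PPAD-complete for some fixed number of rounds, if customers may wait between visits.

In both hardness results, all vendors have the same demand distribution, capacity, price, and cost, and each has a bounded number of neighbors. Only the routes of the customers encode the instance.

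## 2. Related Literature

We review models of inventory competition and then lower bounds for equilibrium computation.

### 2.1. Newsvendor Models

Wang & Parlar (1994) and Netessine & Rudi (2003) extend the duopoly of Parlar (1988) to more firms, with one substitution attempt per customer. Netessine & Rudi obtain uniqueness through a contraction argument, which Proposition 4.1 adapts. Lippman & McCardle (1997) study general rules for reallocating excess demand. Mahajan & van Ryzin (2001) let customers choose among the goods still available and prove uniqueness in the symmetric case. In the supply networks of Sanabria (2026), newsvendors place orders with one another, and the equilibrium of the ordering game solves a linear program.

To our knowledge, no PPAD-hardness result was previously known for inventory competition with stockout substitution, under any demand distribution.

### 2.2. Equilibrium Computation and Learning

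Equilibrium computation is PPAD-hard in general concave games (Papadimitriou et al., 2023), in public goods games on directed networks (Papadimitriou & Peng, 2021), and in Bertrand networks (Hajiaghayi & Shin, 2026). The closest result is that of Hajiaghayi & Mahdavi (2026), who prove constant-accuracy hardness for network Cournot games just beyond a monotonicity threshold. Their firms choose vectors of quantities and have cost functions designed for the reduction. Our vendors choose one number each and have identical, prescribed costs. Customers also cannot be duplicated, so there are no free interaction weights with which to create amplification.

We reduce from Pure-Circuit (Deligkas et al., 2022). The idea of chaining a local amplification into a logical gate appears in Chen et al. (2017) and in Hajiaghayi & Mahdavi (2026). Our contribution is to build such amplifiers from identical newsvendors.

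## 3. The Competitive Newsvendor Model

This section extends the model of Köck et al. (2026) to $n$ vendors and $k$ rounds of spillovers.

### 3.1. Setup and Market Structure

Vendor $i$ chooses a stock $y_i\in[0,1]$. Its *home demand* $X_i$ is uniform on $[0,1]$, independently across vendors. Home customers arrive in round $0$. In round $\tau=1,\dots,k$, a fraction $a^\tau_{ij}$ of the customers just turned away by vendor $i$ visits vendor $j$. Each matrix $A^\tau=(a^\tau_{ij})$ is nonnegative with row sums one, which expresses perfect substitution.

The arrivals $d_i^\tau$ and the amounts turned away $o_i^\tau$ are

$$
d_i^0=X_i,\qquad 
o_i^\tau=\Big(d_i^\tau-\big(y_i-\textstyle\sum_{\sigma<\tau}d_i^\sigma\big)^+\Big)^+,\qquad 
d_j^{\tau+1}=\sum_i a_{ij}^{\tau+1}o_i^\tau . \tag{1}
$$

Customers still unserved after round $k$ are lost. We call $o_i^0=(X_i-y_i)^+$ the *home overflow* of vendor $i$. A diagonal entry $a_{ii}^\tau>0$ describes customers who wait for one round at a sold-out vendor.

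For $k=1$, this is the spillover rule of Netessine & Rudi (2003). For $k=2$, a fraction $a^1_{ij}a^2_{jl}$ of vendor $i$'s customers follows the preference list $(i,j,l)$. Two vendors that always pass customers to each other form the duopoly of Köck et al. (2026), whatever the value of $k$.

### 3.2. Profit Structure and Best Responses

Let $s$ be the price, $c$ the unit cost, $p\ge0$ the penalty for unmet home demand, and $q\ge0$ the salvage value. The parameters are *admissible* if $s>c>q$. With $d_i=d_i^1+\dots+d_i^k$, the realized profit is

$$
\pi_i=-cy_i+s\min(y_i,X_i+d_i)-p(X_i-y_i)^++q(y_i-X_i-d_i)^+ .
$$

We measure profit in units of $s+p-q$ and write

$$
\gamma=\frac{s-q}{s+p-q},\qquad t=\frac{c-q}{s+p-q},\qquad r=1-t .
$$

Thus $0<t<\gamma\le1$, and $r$ is the classical critical fractile.

Vendors may randomize their stocks, independently of one another and of demand. Let $Z_i$ be the total amount of visitors that vendor $i$ would receive if its stock were unlimited.

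**Lemma 3.1 (Best responses).** *Fix the strategies of the other vendors and put $Z=Z_i$. Vendor $i$'s marginal expected profit at stock $y$ is*

$$
I(y)=r-\gamma\,\mathbb E(y-Z)^+-(1-\gamma)y. \tag{2}
$$

*(a) There is a unique best response $\beta(Z)\in[r,1]$, and it is continuous under convergence of $Z$ in distribution. Every random stock $Y$ that is an $\varepsilon$-best response satisfies $\mathbb E(Y-\beta(Z))^2\le2\varepsilon/r$.*

*(b) If $y^*=r+\gamma\mathbb EZ$ satisfies $Z\le y^*\le1$ almost surely, then $\beta(Z)=y^*$. For a constant $d\ge0$, we have $\beta(d)=\min(1,r+\gamma d)$.*

Appendix A contains the proof.

### 3.3. The Equilibrium Problem

A profile is an *$\varepsilon$-equilibrium* if no vendor can gain more than $\varepsilon$ by deviating. Two vendors are *neighbors* if one sends a positive share to the other in some round.

Fix rational admissible parameters, integers $k$ and $\Delta$, and $\varepsilon>0$. The problem $\mathrm{NV}(k,\Delta,\varepsilon)$ takes rational matrices $A^1,\dots,A^k$ in which each vendor has at most $\Delta$ neighbors. It asks for a pure $\varepsilon$-equilibrium. The number of vendors is part of the input.

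## 4. Tractable Markets

We first identify markets in which simple dynamics succeed. In this section, vendors may have different admissible costs $c_i$, with corresponding values $t_i$ and $r_i$.

**Proposition 4.1.** *On $\prod_i[r_i,1]$, the joint best-response map is Lipschitz in the $\ell_1$ norm with constant*

*(a) $\max_i t_i<1$, if $k=1$;*

*(b) $\gamma(2^k-1)$, for every $k$.*

*Hence, if $k=1$ or $p>(2^k-2)(s-q)$, the equilibrium is unique, simultaneous best responses converge to it geometrically, and $\mathrm{NV}(k,\Delta,\varepsilon)$ is solvable in polynomial time.*

The proof is in Appendix B. Part (a) reflects conservation of customers: a unit of overflow is divided among rivals, so their combined response is less than one unit. Part (b) shows that no single number of rounds can give hardness for all penalties, unless PPAD is easy.

## 5. PPAD-Completeness

We begin with two rounds and thin margins, where the mechanism is visible in a short calculation. We then treat arbitrary parameters.

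**Theorem 5.1 (Two rounds).** *Fix rational admissible parameters with $p=0$ and $(c-q)/(s-q)\ge19/20$. There are constants $\Delta$ and $\varepsilon>0$ such that $\mathrm{NV}(2,\Delta,\varepsilon)$ is PPAD-complete. Hardness holds for matrices with zero diagonals, so no customer waits.*

To see the mechanism, consider two large groups of vendors, $P$ and $Q$. A stream of customers visits $P$, and those turned away continue to $Q$. Choose the group sizes so that each vendor stocks $0.35$ in $P$ and $0.46$ in $Q$.

Now add a marginal unit to the stream. Group $P$ adds one unit of stock, and its home overflow falls by $0.65$. It also turns away $0.65$ more visitors. Group $Q$ therefore adds $0.65$ units of stock, and its home overflow falls by $0.65\cdot0.54$. Total home overflow falls by

$$
0.65\,(1+0.54)=1.001>1 .
$$

The margin condition ensures that this overflow is no larger than the original stream. It can therefore feed an identical pair of groups, and repetition produces arbitrarily large gain.

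**Theorem 5.2 (Arbitrary economic parameters).** *Fix any rational parameters $s>c>q\ge0$ and $p\ge0$. There are constants $k$, $\Delta$, and $\varepsilon>0$, depending only on these parameters, such that $\mathrm{NV}(k,\Delta,\varepsilon)$ is PPAD-complete. Here diagonal entries, that is, waiting, are permitted.*

Large margins need a different amplifier, because vendors then rarely turn a visitor away. We use independent demands to generate a random rush of customers that reaches many vendors at once. During a rush, each of them is almost certain to sell out, although its visitors alone would not quite exhaust its stock. Each vendor therefore responds to an additional visitor while passing that visitor on with probability close to one. The responses add up along the visitor's route.

Appendix C proves both theorems, using amplifiers constructed in Appendix D.

## 6. Consequences for Learning

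Policy-gradient methods produce stochastic policies, and Köck et al. (2026) also allow private costs. Our reduction covers both features.

**Corollary 6.1 (No efficient learning).** *Take parameters and constants as in Theorem 5.1 or 5.2. Unless every problem in PPAD is solvable in randomized polynomial time, no randomized polynomial-time procedure finds an $\varepsilon$-equilibrium of every instance with probability at least $2/3$. This holds even if the procedure may return independent stochastic policies, given as sampling circuits.*

*The same holds for $\varepsilon/2$-Bayes–Nash equilibria when costs are drawn independently from any fixed finite rational prior on admissible values within $(s+p-q)\varepsilon/2$ of $c$.*

The corollary applies to self-play with PPO, to extragradient methods, and to centralized algorithms that know the whole market. It concerns total computation, and it is not a bound on the number of demand samples. The next consequence needs no complexity assumption.

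**Corollary 6.2 (Multiple equilibria).** *In the setting of either theorem, some market has two exact pure equilibria in which one vendor's stocks differ by more than $t/2$. In particular, no positive reweighting of profits makes that game strictly monotone.*

Both corollaries are proved in Appendix C.5.

## 7. Conclusion

Uniform demand and identical vendors do not make inventory competition tractable in large markets. With thin margins and no penalty, a second substitution attempt turns a contraction into a PPAD-complete problem. With enough rounds, hardness holds for every admissible rational choice of economic parameters.

These are worst-case results. The constants $\Delta$ and $1/\varepsilon$, and the number of rounds in Theorem 5.2, are large, and we do not compute them. We also do not claim that $19/20$ is the best constant for two rounds. Our constructions use different matrices in different rounds, so they do not address markets in which the same matrix applies in every round.

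## A. Best Responses

*Proof of Lemma 3.1.* A vendor with unlimited stock turns nobody away, so $Z_i$ depends on neither $X_i$ nor $y_i$. Compare that process with the actual one. They have the same arrivals up to and including the first round in which cumulative arrivals at $i$ exceed $y_i$. If there is no such round, they agree throughout. In both cases,

$$
\min(y_i,X_i+d_i)=\min(y_i,X_i+Z_i).
$$

Normalized expected profit is therefore

$$
J(y)=\gamma\,\mathbb E\min(y,X_i+Z)-ty-\tfrac12(1-\gamma)(1-y)^2 .
$$

Independence gives $\mathbb P(X_i+Z\le y)=\mathbb E(y-Z)^+$ for $y\le1$. Differentiating yields (2).

**Part (a).** The function $I$ is continuous, nonincreasing, and concave, with $I(0)=r$ and $I(r)\ge0$. Let $\beta$ be its first zero in $[0,1]$, or $1$ if it has none. Concavity gives

$$
I(y)\ge r(\beta-y)\quad(y\le\beta),\qquad I(y)\le-r(y-\beta)\quad(y>\beta). \tag{3}
$$

Thus $\beta\ge r$, and integration gives $J(\beta)-J(y)\ge r(y-\beta)^2/2$. This proves uniqueness and the bound for $\varepsilon$-best responses. Convergence of $Z$ in distribution implies pointwise convergence of $I$. The strict signs in (3) then imply convergence of $\beta$.

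**Part (b).** If $Z\le y^*\le1$, then $I(y^*)=r+\gamma\mathbb EZ-y^*=0$.

Now let $Z=d$ be constant. If $r+\gamma d\le1$, then $d\le t/\gamma<1$. Since $1-\gamma<r$, we get $d\le r+\gamma d$, and the first claim applies. Otherwise $I(1)=\gamma\min(d,1)-t>0$, so $\beta=1$. ∎

## B. Tractable Markets

*Proof of Proposition 4.1.* It suffices to change one coordinate $y_j$ by an amount $\zeta$ and to sum the resulting changes in the best responses of vendors $i\ne j$.

**Part (a).** Put $\bar t=\max_l t_l$ and $a=a^1_{ji}$. Lower $y_j$ by $\sigma\in[0,\zeta]$, staying in $[r_j,1]$. Then

$$
Z_i(\sigma)=Z'+a(X_j-y_j+\sigma)^+,
$$

where $Z'$ is independent of $X_j$. For fixed $y$, the function $f(\sigma)=\mathbb E(y+a\bar t\sigma-Z_i(\sigma))^+$ is Lipschitz. Almost everywhere,

$$
f'(\sigma)=a\,\mathbb E\Big[\big(\bar t-\mathbf 1\{X_j>y_j-\sigma\}\big)\,\mathbf 1\{Z_i(\sigma)<y+a\bar t\sigma\}\Big].
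$$

Given $Z'$, both factors are nonincreasing in $X_j$ and have nonnegative means. Chebyshev's association inequality gives $f'\ge0$.

By (2), the new marginal profit at $y+a\bar t\zeta$ is at most the old marginal profit at $y$. Vendor $i$'s best response thus rises by at most $a\bar t\zeta$. It cannot fall, since $Z_i$ has increased. Summing over $i$ proves (a).

**Part (b).** Consider (1) with unlimited stock at $i$. Let $S^\tau$ be the row vector $\zeta e_j$ plus the sum of the coordinatewise absolute changes in $d^1,\dots,d^\tau$. The absolute change in $o^\tau$ is at most $S^\tau$. Hence $S^{\tau+1}\le S^\tau(\mathrm{Id}+A^{\tau+1})$, and for every demand realization,

$$
|Z_i'-Z_i|\le\zeta\,\Gamma_{ji},\qquad 
\Gamma=(\mathrm{Id}+A^1)\cdots(\mathrm{Id}+A^k)-\mathrm{Id}. \tag{4}
$$

The rows of $\Gamma$ sum to $2^k-1$.

If $Z'\le Z+b$ almost surely for a constant $b\ge0$, then

$$
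(y+\gamma b-Z')^+\ge(y-Z)^+-(1-\gamma)b .
$$

By (2), the marginal profit for $Z'$ at $y+\gamma b$ is at most that for $Z$ at $y$. So $\beta(Z')\le\beta(Z)+\gamma b$. Applying this in both directions with (4) proves (b).

**Consequences.** Best responses lie in $\prod_i[r_i,1]$, so Banach's theorem gives uniqueness and geometric convergence. For fixed $k$ and $\Delta$, each $Z_i$ depends on a bounded number of demands. It is Lipschitz in them by (4), because $X_j$ and $y_j$ enter only through their difference. Grid quadrature and bisection, using (3), therefore compute best responses to inverse-polynomial accuracy in polynomial time. After $O(\log n)$ iterations, every stock is within $\varepsilon$ of its best response. Since $|I|\le1$, the profile is an $\varepsilon$-equilibrium. ∎

## C. PPAD-Completeness

We prove Theorems 5.1 and 5.2 together. The proofs differ only in the amplifier, which Appendix D supplies.

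### C.1. Membership

As in Appendix B, replace each expectation in (2) by an average over a grid of constant size. This gives Lipschitz, polynomial-time computable functions $\tilde I_i$ of the pure profile $y$, with $|\tilde I_i-I_i|\le\varepsilon/2$ and $|\tilde I_i|\le1$.

Let $\Pi$ denote projection onto $[0,1]^n$. Finding an approximate fixed point of a polynomial-time computable Lipschitz self-map of the cube is in PPAD (Etessami & Yannakakis, 2010). It therefore suffices to consider a point with

$$
\|y-\Pi(y+\tilde I(y))\|_\infty\le\varepsilon/2 .
$$

At such a point, $\tilde I_i(y)(y'-y_i)\le\varepsilon/2$ for all $y'\in[0,1]$. Profit is concave in the vendor's own stock, so no deviation gains more than $\varepsilon$.

### C.2. Blocks and Modules

Our markets depend on an integer scale $L$, which we eventually fix as a constant. A *block of size $N$* consists of $NL$ vendors. We use finitely many rational sizes, and $L$ ranges over the multiples of a common denominator. A flow of customers sent to a block is divided equally among its vendors.

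Each vendor in the construction also gets a private pair of *sink* vendors, who pass customers only to each other. Customers whose route we do not specify go to these sinks. This makes all row sums equal to one, and sinks affect nobody else.

Consider a sequence of markets and strategy profiles with $L\to\infty$. A random flow $F_L$ has *level* $f$ if $F_L/L-f\to0$ in probability. Here $f$ is either a constant or a fixed function of a *coin*. A coin is a random variable $\xi=\xi_L\in\{0,1\}$ for which $\mathbb P(\xi=1)$ converges to some $\theta$. Define

$$
W(\ell,d)=\int_0^1\big(d-(\ell-x)^+\big)^+dx .
$$

Direct integration gives

$$
W(\ell,d)=d(1-\ell)+\tfrac12d^2\quad(0\le d\le\ell\le1),\qquad W(1,d)=d-\tfrac12\quad(d\ge1). \tag{5}
$$

**Lemma C.1 (Large blocks).** *Suppose the visitors of a block of size $N$ consist of a flow of level $Ng$, possibly absent, followed in a later round by a flow of level $Nd$. Let $g$ and $d$ be constants or functions of the same coin. Assume that these flows do not depend on the block's stocks, and that its vendors play $\varepsilon_L$-best responses with $\varepsilon_L\to0$.*

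*Put $y=\beta(g+d)$, evaluated at the limiting distribution of the coin. Then the block's home overflow has level $N(1-y)^2/2$. The part of the second flow that it turns away has level $N\,W(y-g,d)$.*

*Proof.* All vendors of the block have the same $Z_i$, which converges in distribution to $g+d$. By Lemma 3.1(a), their stocks satisfy $\max_i\mathbb E|Y_i-y|\to0$.

The amounts that a vendor turns away are 1-Lipschitz in its stock and in each inflow. Replacing these three quantities by $y$, $g$, and $d$ changes the block's totals by $o(L)$ in probability. For each of the two values of the coin, the law of large numbers for the demands $X_i$ gives the stated limits. ∎

Customers who wait at the vendor that turned them away are turned away again in full, and they do not contribute to its $Z_i$. Waiting therefore delays a flow without affecting the lemma.

A *module* is a collection of vendors and routes, specified for each $L$. Its *input* is a flow that reaches its first block in round 1 and does not depend on the module's stocks. Its *output* is the combined home overflow of designated blocks. Outputs also travel in round 1, so connecting modules in series does not increase the number of rounds.

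A module *computes* a function $\varphi$ on a set $U$ if there are positive tolerances $\varepsilon_L\to0$ with the following property. Along any sequence in which its vendors play $\varepsilon_L$-best responses and its input has a constant level $x\in U$, its output has level $\varphi(x)$.

We use three kinds of modules.

**Sources.** A block of size $2b/t^2$ without visitors has best response $r$. Its home overflow has level $b$. We can thus add any positive rational constant to the level of a flow.

**Clippers.** Let $\kappa=\gamma t/2$, and let $b>0$ be rational. Give a block of size $\gamma b/t$ an input of level $x$. By Lemma 3.1(b), its limiting stock satisfies $1-y=t(1-x/b)^+$. By Lemma C.1, it computes

$$
\psi_b(x)=\kappa b\,\big((1-x/b)^+\big)^2\qquad(x\ge0). \tag{6}
$$

**Amplifiers.** An amplifier computes, on a neighborhood of $1$, a polynomial $\varphi$ with

$$
\varphi(1)=1,\qquad \varphi'(1)=-\lambda<-1 .
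$$

Lemma D.1 provides one under the assumptions of Theorem 5.1, and Lemma D.2 under those of Theorem 5.2.

Only finitely many module types occur. We let $\varepsilon_L$ be the smallest of their tolerances.

### C.3. Comparators

We next turn a small gain into a threshold with two exact output levels.

**Lemma C.2 (Comparators).** *There are a rational $h\in(0,1)$ and two modules with the following behavior on inputs of level $1+\omega$, where $|\omega|\le2h$. The positive comparator has output level $h$ if $\omega\ge h/12$, and output level $0$ if $\omega\le-h/12$. The negative comparator has these two levels exchanged. In each, the output is the home overflow of a single block of size $2h/t^2$.*

*Proof.* We start with the standard linearization estimate at a repelling fixed point. Choose $C>0$ and $\delta_0\in(0,1/2)$ such that the amplifier is valid on $[1-2\delta_0,1+2\delta_0]$ and

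$$
\varphi(1+v)-1=-\lambda v\,(1+\rho(v)),\qquad|\rho(v)|\le C|v|\quad(|v|\le2\delta_0),\qquad\frac{2C\delta_0}{\lambda-1}\le\frac12 .
$$

Write $\omega_i=\varphi^{i}(1+\omega)-1$ for the iterates. We claim that if $\lambda^j|\omega|\le\delta_0$, then for all $i\le j$,

$$
\omega_i=(-\lambda)^i\omega\,\mu_i\quad\text{with }\mu_i\in[\tfrac12,2]. \tag{7}
$$

Suppose (7) holds for all $l<i$. Then $|\omega_l|\le2\delta_0\lambda^{l-j}$, so these iterates lie in the valid range and $\sum_{l<i}|\rho(\omega_l)|\le1/2$. The product $\mu_i=\prod_{l<i}(1+\rho(\omega_l))$ lies between $1/2$ and $\exp(1/2)$, which completes the induction.

Choose a rational $0<\delta\le\delta_0/(48\lambda^2)$ and put $h=\kappa^2\delta^2$. Since $h/12<2\delta$, there are two consecutive integers $j\ge1$ with

$$
2\delta\le\lambda^jh/12<2\lambda^2\delta .
$$

For either of them, $|\omega|\le2h$ implies $\lambda^j|\omega|\le\delta_0$. If also $|\omega|\ge h/12$, then (7) shows that $|\omega_j|\ge\delta$ and that $\omega_j$ has the sign of $(-1)^j\omega$.

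Connect $j$ amplifiers in series, followed by the clippers $\psi_1$ and $\psi_{\kappa\delta^2}$. By (6):

- If $\omega_j\ge\delta$, the first clipper outputs $0$ and the second outputs $h$.
- If $\omega_j\le-\delta$, the first outputs at least $\kappa\delta^2$ and the second outputs $0$.

The even value of $j$ gives the positive comparator, and the odd value gives the negative one. The last block has size $\gamma\kappa\delta^2/t=2h/t^2$. ∎

### C.4. The Reduction

An instance of Pure-Circuit consists of nodes and gates, with each node the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$, subject to the following constraints.

- **NOT** $(u\to v)$: if $u$ has value $b\in\{0,1\}$, then $v$ has value $1-b$.
- **NOR** $(u,v\to w)$: if both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- **PURIFY** $(u\to v,w)$: at least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

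Finding a solution is PPAD-complete, even if every node is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

**Construction.** Give each node $v$ its own comparator. Call its last block the *output block* of $v$, and denote that block's home overflow by $F_v$. The comparators receive the following inputs, where each constant comes from a separate source.

| Gate | Node | Comparator | Input flow | Source level |
|---|---|---|---|---|
| NOT $(u\to v)$ | $v$ | negative | $F_u$ | $1-h/2$ |
| NOR $(u,v\to w)$ | $w$ | negative | $F_u+F_v$ | $1-h/2$ |
| PURIFY $(u\to v,w)$ | $v$ | positive | $F_u/2$ | $1-h/6$ |
| PURIFY $(u\to v,w)$ | $w$ | positive | $F_u/2$ | $1-h/3$ |

A vendor's home overflow depends only on its own demand and stock. Each amplifier or clipper therefore receives an input that does not depend on its own stocks, even when the circuit has cycles.

**Decoding.** Given a strategy profile, put $z_v=\mathbb EF_v/L$, and let $\hat z_v$ be any number within $1/L$ of $z_v$. Assign node $v$ the value $1$ if $\hat z_v\ge7h/8$, the value $0$ if $\hat z_v\le h/8$, and $\bot$ otherwise.

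**Lemma C.3 (Gates).** *For all sufficiently large $L$, the following holds for every circuit, gate, and strategy profile. Suppose the vendors in the gate's comparators and sources play $\varepsilon_L$-best responses. Suppose also that each vendor in the output blocks of its input nodes satisfies*

$$
\mathbb E(r-Y_i)^+\le\sqrt{2\varepsilon_L/r}. \tag{8}
$$

*Then the decoded values satisfy the gate.*

*Proof.* Otherwise there is a sequence of counterexamples with $L\to\infty$. Pass to a subsequence on which the gate type and the decoded values of its nodes are constant, and on which $z_u\to\bar z_u$ for each input node $u$.

The flow $F_u$ is a sum of $O(L)$ independent variables in $[0,1]$, so it has level $\bar z_u$. Moreover,

$$
\tfrac12(1-Y_i)^2\le\tfrac12t^2+(r-Y_i)^+ .
$$

Together with (8) and the block size $2h/t^2$, this gives $\bar z_u\in[0,h]$. Every comparator of the gate thus has input level $1+\omega$ with $|\omega|\le2h$.

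Whenever Lemma C.2 gives a node the output level $0$ or $h$, bounded convergence shows that the node is eventually decoded as $0$ or $1$, respectively. It remains to check the offsets $\omega$.

**Case 1: NOT and NOR.** If all inputs are decoded as $0$, then $\omega\le h/4-h/2<-h/12$, and the output is $1$. If some input is decoded as $1$, then $\omega\ge7h/8-h/2>h/12$, and the output is $0$.

**Case 2: PURIFY.** The two offsets are $\bar z_u/2-h/6$ and $\bar z_u/2-h/3$. They differ by $h/6$, so one has absolute value at least $h/12$, and the corresponding output is in $\{0,1\}$. If the input is $0$, both offsets are at most $-5h/48$, and both outputs are $0$. If the input is $1$, both are at least $5h/48$, and both outputs are $1$.

The gate is eventually satisfied in each case, a contradiction. ∎

*Proof of Theorems 5.1 and 5.2.* Fix a scale $L$ for which Lemma C.3 holds, and a rational $\varepsilon\in(0,\varepsilon_L]$. Both are independent of the circuit. Each gate now contributes a constant number of vendors, and the matrix entries come from a fixed finite set of rationals. The numbers of neighbors and of rounds are bounded by constants $\Delta$ and $k$, and the construction takes polynomial time. With the amplifier of Lemma D.1, we have $k=2$ and all diagonals are zero.

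In any $\varepsilon$-equilibrium, pure or mixed, every vendor satisfies (8) by Lemma 3.1(a). Lemma C.3 then shows that the decoded assignment solves the circuit. For a pure profile, $z_v=\frac1{2L}\sum_i(1-y_i)^2$, summed over the output block of $v$, so decoding takes polynomial time. Membership was shown in Appendix C.1. ∎

### C.5. Consequences

*Proof of Corollary 6.1.* The reduction decodes mixed equilibria from estimates $\hat z_v$ of constant accuracy. By Hoeffding's inequality, $O(\log n)$ samples from each policy give all these estimates with high probability.

In the Bayesian game, averaging each policy over its private cost gives independent mixed strategies. Replacing a realized cost by $c$ changes the normalized gain from any deviation by at most $\varepsilon/2$. An $\varepsilon/2$-Bayes–Nash equilibrium therefore induces a mixed $\varepsilon$-equilibrium of the game with cost $c$. ∎

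*Proof of Corollary 6.2.* Apply the construction to the two gates NOT $(u\to v)$ and NOT $(v\to u)$, and decode with $\hat z=z$. Give every vendor in the output block of $u$ the same stock $y\in[r,1]$. Then $z_u=h(1-y)^2/t^2$.

The other non-sink vendors can be ordered so that each one's $Z_i$ depends only on this block and on earlier vendors. Let them choose exact best responses in that order. Let $\Phi(y)\in[r,1]$ be the resulting common best response of the output block of $u$. By Lemma 3.1(a), $\Phi$ is continuous.

Apply Lemma C.3 to the first gate. Then reset the block's stocks to $\Phi(y)$ and apply it to the second gate. It follows that $\Phi$ maps each of the intervals

$$
\{y\in[r,1]:1-y\ge t\sqrt{7/8}\},\qquad\{y\in[r,1]:1-y\le t\sqrt{1/8}\}
$$

into itself. Each interval thus contains a fixed point, and the intervals are more than $t/2$ apart.

For each fixed point, complete the profile with an equilibrium of the concave game among the sinks, which exists by Rosen (1965). This gives two exact equilibria. Positive reweighting preserves equilibria, and a strictly monotone game has at most one. ∎

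## D. Amplifiers

It remains to construct the two amplifiers. In each case, it suffices to compute a polynomial $\varphi_0$ near $1$ for which $\varphi_0(1)<1$ is rational and $\varphi_0'(1)<-1$. Adding a source of level $1-\varphi_0(1)$ to the output then gives an amplifier.

**Lemma D.1 (Two-round amplifier).** *If $p=0$ and $t\ge19/20$, there is an amplifier with two rounds and no waiting.*

*Proof.* Here $\gamma=1$. Put $d_0=t-0.65\ge0.3$, and take blocks $P$ and $Q$ of sizes

$$
N_P=\frac1{d_0},\qquad N_Q=\frac{0.65+d_0/2}{d_0+0.11}.
$$

The input visits $P$ in round 1, and the visitors turned away go to $Q$ in round 2. The output is the home overflow of both blocks.

Let the input level $x$ be near $1$. By Lemma 3.1(b), the limiting stock in $P$ is $y_P=r+d_0x$. By Lemma C.1 and (5), the flow passed to $Q$ has level

$$
f(x)=x(1-y_P)+\tfrac12d_0x^2=tx-\tfrac12d_0x^2 .
$$

The limiting stock in $Q$ is then $y_Q=r+f(x)/N_Q$. At $x=1$,

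$$
1-y_P=0.65,\qquad f(1)=0.65+d_0/2,\qquad f'(1)=0.65,\qquad1-y_Q=0.54 .
$$

In particular, neither capacity binds near $x=1$. The module computes the polynomial

$$
\varphi_0(x)=\tfrac12N_P(1-y_P)^2+\tfrac12N_Q(1-y_Q)^2 .
$$

Its derivative is $\varphi_0'(1)=-0.65-0.54\cdot0.65=-1.001$, and its value is

$$
\varphi_0(1)=\frac{0.21125}{d_0}+0.1458\cdot\frac{0.65+d_0/2}{d_0+0.11}.
$$

Both terms decrease in $d_0$. At $d_0=0.3$, their sum is less than $0.705+0.285<1$. ∎

**Lemma D.2 (General amplifier).** *For all rational admissible parameters, there is an amplifier. It uses waiting, and its number of rounds depends only on the parameters and on $L$.*

*Proof.* Choose an integer $m>\max(8/t^2,1/r)$ and put

$$
\eta=\frac1{2m},\qquad y_0=1-\frac t2,\qquad g=y_0-\eta,\qquad\theta=\frac t{2\gamma g}.
$$

Since $\eta\le r/2$, we have $g\in[1/2,1)$. Since $t<\gamma$, it follows that $\theta\in(0,1)$. Moreover,

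$$
r+\gamma\theta g=y_0,\qquad\gamma\theta\ge t/2. \tag{9}
$$

**Step 1: Relays.** Take $m$ *relay* blocks, each of size $1/m$. Lemma D.3 below supplies a *rush*, which is a flow of level $g\xi$ for a coin with $\mathbb P(\xi=1)\to\theta$. Divide it equally among the relays, so that each of their vendors receives $g\xi$ in the limit. Rush customers who are turned away go to sinks.

After the rush, a *signal* flow of constant level $\zeta/m$ visits relays $1,\dots,m$ in consecutive rounds. Assume $0\le\zeta<\min(\eta,t/2)$. Let $d_{j,\xi}\le\zeta$ be the limiting amount of signal per vendor at relay $j$, so that $d_{1,0}=d_{1,1}=\zeta$. We claim that the limiting stocks and flows satisfy

$$
\begin{aligned}
y_j&=y_0+\gamma\big(\theta d_{j,1}+(1-\theta)d_{j,0}\big),\\
d_{j+1,1}&=d_{j,1}\,(1-y_j+g)+\tfrac12d_{j,1}^2,\\
d_{j+1,0}&=d_{j,0}\,(1-y_j)+\tfrac12d_{j,0}^2 .
\end{aligned} \tag{10}
$$

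Indeed, the proposed stock satisfies

$$
g\xi+d_{j,\xi}\le g+\eta=y_0\le y_j<1 .
$$

Lemma 3.1(b) and (9) give the first line of (10). Lemma C.1 and (5) give the other two, and the claim follows by induction on $j$.

The output is the home overflow of the relays. It has level $H(\zeta)/m$, where

$$
H(\zeta)=\tfrac12\sum_{j=1}^m(1-y_j)^2 .
$$

This level does not depend on the realized coin, since stocks are chosen before demand is observed. By (10), $H$ is a polynomial with rational coefficients.

**Step 2: Gain.** At $\zeta=0$, all $d_{j,\xi}$ vanish and all $y_j$ equal $y_0$. Differentiating (10) gives

$$
d_{j,1}'(0)=(1-\eta)^{j-1}\ge\tfrac12,\qquad d_{j,0}'(0)=(t/2)^{j-1}\ge0 .
$$

Using (9),

$$
-H'(0)=\frac t2\sum_{j=1}^my_j'(0)\ge\frac t2\cdot m\cdot\frac{\gamma\theta}2\ge\frac{mt^2}8>1 .
$$

Fix a rational $\zeta_0\in(0,\min(\eta,t/2))$ with $H'(\zeta_0)<-1$.

**Step 3: Buffers.** We must turn an input of level near $1$ into a signal of level near $\zeta_0/m$ without losing gain. Suppose a block of size $\nu$ receives a flow of level at least $\nu$. Its limiting stock is $1$ by Lemma 3.1(b). By (5), it lowers the level of the flow by exactly $\nu/2$.

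Choose an integer $B$ such that

$$
\nu=\frac{2(1-\zeta_0/m)}B<\frac{\zeta_0}m .
$$

Send the input through $B$ blocks of size $\nu$, one per round. For $x$ near $1$, the flow entering each of them has level greater than $\nu$. The remaining flow therefore has level $x-1+\zeta_0/m$. It waits in the last of these blocks until the rush has reached the relays, and it then serves as the signal.

The resulting module computes

$$
\varphi_0(x)=\frac1mH\big(\zeta_0+m(x-1)\big).
$$

Its value $\varphi_0(1)\le1/2$ is rational, and $\varphi_0'(1)=H'(\zeta_0)<-1$. ∎

The last lemma produces the rush from independent uniform demands.

**Lemma D.3 (A coin).** *Let $g>0$ be rational and $\theta\in(0,1)$. For each $L$, there are a finite collection of vendors that receives no outside customers, a number of rounds, and a tolerance $\varepsilon_L\in(0,1/L]$ with the following property. If these vendors play $\varepsilon_L$-best responses, the flow leaving a designated vendor in a designated round has level $g\xi$, where $\mathbb P(\xi=1)\to\theta$.*

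*Proof.* We use a source of level $g$, a set of $M$ *feeder* vendors without visitors, and a chain of vendors $1,\dots,T+R$. We call the last $R$ chain vendors the *tail*.

The feeders' total home overflow, called the *flood*, moves along the chain and visits vendor $j$ in round $j$. After the last vendor, it goes to a sink. The source's home overflow waits until round $T+2$. It then moves through the tail, one round behind the flood. What remains of it after vendor $T+R$ is the designated flow.

We choose $R$, $M$, $T$, and $\varepsilon_L$ in this order.

**Step 1: The tail.** The source has $S=2gL/t^2$ vendors, so its overflow is at most $S$. Suppose $\varepsilon_L\le r^3/16$. By Lemma 3.1(a) and Markov's inequality, every tail vendor stocks at least $r/2$ with probability at least $1/2$.

The leftovers $(Y_j-X_j)^+$ of the tail vendors are independent, lie in $[0,1]$, and have means $\mathbb EY_j^2/2\ge r^2/16$. By Chebyshev's inequality, we can choose $R$, depending only on $S$, $r$, and $L$, such that

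$$
\mathbb P\Big(\sum_{j\text{ in the tail}}(Y_j-X_j)^+<S\Big)\le\frac1L. \tag{11}
$$

**Step 2: The feeders.** For the moment, let the feeders and an infinite chain play exact best responses, with the flood as their only visitors. Feeders stock $r$. The chain stocks $y_j^*\ge r$ are determined one after another. Put

$$
F^*=\sum_{i\text{ a feeder}}(X_i-r)^+,\qquad U_j^*=\sum_{l\le j}(y_l^*-X_l)^+ .
$$

The flood leaving vendor $j$ is $(F^*-U_j^*)^+$. The variable $F^*$ is a sum of $M$ independent, identically distributed, nondegenerate terms. By the central limit theorem, we can choose $M$ such that

$$
\sup_b\ \mathbb P(b\le F^*\le b+R+2)\le\frac1L. \tag{12}
$$

**Step 3: The bias.** Let $\theta_j=\mathbb P(F^*>U_j^*)$. The sums $U_j^*$ are independent of $F^*$ and have increments in $[0,1]$. Hence (12) gives

$$
\theta_0\ge1-\frac1L,\qquad0\le\theta_j-\theta_{j+1}\le\frac1L .
$$

Since $y_j^*\ge r$, we have $U_j^*\to\infty$ almost surely, and so $\theta_j\to0$. Choose $T$ with $|\theta_T-\theta|\le1/L$, and define

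$$
V^*=F^*-U_T^*,\qquad\xi=\mathbf 1\{V^*>0\}.
$$

**Step 4: Approximate play.** Define $V$ in the same way as $V^*$, from the same demands and the actual stocks. The source flow never visits the feeders or vendors $1,\dots,T$. Keep $M$ and $T$ fixed and let the tolerance tend to zero. Induction along the chain, using Lemma 3.1(a), shows that the stocks of these vendors converge in probability to the exact ones. This holds for every sequence of profiles that meet the tolerances. We can therefore choose $\varepsilon_L\le\min(1/L,r^3/16)$ such that, whenever these vendors play $\varepsilon_L$-best responses,

$$
\mathbb P(|V-V^*|>1)\le\frac1L. \tag{13}
$$

By (12), we also have $\mathbb P(-1\le V^*\le R+1)\le1/L$. Exclude this event and the events in (11) and (13), which together have probability at most $3/L$. Two cases remain.

If $\xi=1$, then $V>R$. The flood sells out every tail vendor, and the source flow passes through unchanged.

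If $\xi=0$, then $V<0$. No flood reaches the tail, whose leftover stock absorbs the entire source flow.

With probability at least $1-3/L$, the designated flow thus equals $\xi$ times the source flow. Its level is $g\xi$. ∎
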